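# Monotonely transformed interior-point methods on arbitrary polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract** The first-order interior-point method of Tseng, Bomze and Schachinger has a variant, defined only on products of simplices, that passes the gradient through an increasing function $\psi$. We extend this variant to every standard-form polyhedron with a positive feasible point. We analyze it for every continuous strictly increasing $\psi$ and every scaling exponent $\gamma\ge\frac12$, without nondegeneracy. Suppose the iterates are bounded, their gradients converge, and the stepsizes are feasible, nonsummable and, if $\gamma>\frac12$, bounded. Then every cluster point is stationary and the multiplier estimates converge to an explicit center of the multiplier set. With a suitable Armijo rule and a bounded level set, this conclusion holds for all smooth concave or convex objectives. Under the same rule the iterates converge if the objective is analytic, $\gamma<1$ and $\psi$ is locally bi-Lipschitz. They can fail to converge for a concave quadratic objective and a Lipschitz $\psi$.

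**Keywords** Linearly constrained optimization · Affine scaling · Replicator dynamics · Monotone transformation · Degeneracy · Multiplier convergence

**Mathematics Subject Classification** 90C05 · 90C25 · 90C26 · 90C30 · 90C51

## 1 Introduction

We are concerned with the problem

$$\max_{x\in\Lambda} f(x),\qquad \Lambda=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and $A$ is an $m\times n$ matrix of rank $m$ with columns $a_j$. The set $\operatorname{ri}\Lambda=\{x\in\Lambda\mid x>0\}$ is assumed nonempty. A point $x\in\Lambda$ is stationary, with multiplier $p$, if $r=\nabla f(x)-A^\top p$ satisfies $r\le0$ and $r^\top x=0$. We write $X=\operatorname{Diag}(x)$, and similarly for other letters. The symbol $e$ denotes a vector of ones and $x_J$ a subvector. Scalar functions act on vectors componentwise.

Tseng, Bomze and Schachinger [16] placed first-order affine scaling ($\gamma=1$) and the replicator dynamics ($\gamma=\frac12$) in one family of methods,

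$$x^{k+1}=x^k+\alpha^kd^k,\qquad x^0\in\operatorname{ri}\Lambda.\tag{2}$$

The direction at $x$ is $X^{2\gamma}Pg$, where $g=\nabla f(x)$ and $P=I-A^\top(AX^{2\gamma}A^\top)^{-1}AX^{2\gamma}$. When $\Lambda$ is a product of simplices, they also consider

$$d=X^{2\gamma}P\,\psi(g)\tag{3}$$

with $\psi$ strictly increasing. This generalizes the exponential replicator method [12] and is related to the payoff monotone dynamics of evolutionary game theory [7]. They remark that the transformation appears to be confined to simplex constraints. They also leave open whether their results for concave or convex $f$, and for quadratic $f$, carry over to (3); see [16, Sect. 7].

Does a monotone transformation really need simplices? Formula (3) does, as Remark 1 below shows. But on a product of simplices, (3) can be rewritten as

$$d=X^{2\gamma}v,\qquad v=\psi(g)-\psi(A^\top p),\qquad p\text{ chosen so that }Ad=0.\tag{4}$$

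In this form it gives an ascent direction for every $A$. The *multiplier estimate* $p$ solves a strictly convex problem in $m$ variables, which is weighted least squares when $\psi$ is the identity. Thus (4) is a constrained relative of nonlinear gradient preconditioning [9].

The main obstacle to convergence is degeneracy. Products of simplices are primal nondegenerate, meaning that the columns of $A$ on the support of any feasible point have rank $m$. Then $p$ extends continuously to the boundary. On a general polyhedron, $p$ depends on the ratios of the vanishing coordinates and may have no such extension.

Earlier work on this obstacle concerns the untransformed method, mostly with linear $f$. For $\gamma=1$, the multiplier estimates converge to the analytic center of the dual optimal face along continuous trajectories [1], and for steps going a fixed fraction, at most $2/3$, of the way to the boundary [19]. Longer steps can lead to a nonoptimal vertex [11]. Other exponents $\gamma>\frac12$ are treated in [2,14]. The case $\gamma=\frac12$ is analyzed in [15] as a Physarum dynamics, with steps that are small in terms of the data. For concave $f$, the results of [6,16] assume primal nondegeneracy. The global convergence theorem of [4] allows more general scalings, but its statement evaluates the multiplier estimate at boundary points, where the defining formula requires nondegeneracy.

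We show that neither degeneracy nor the choice of $\psi$ prevents convergence of the multiplier estimates. Let $\psi$ be continuous and strictly increasing, and let $\gamma\ge\frac12$. Suppose the iterates are positive and bounded, their gradients converge, and the stepsizes are nonsummable and, for $\gamma>\frac12$, bounded. Then the estimates converge to a multiplier of every cluster point, and we identify this multiplier (Theorem 1). Under the Armijo rule of Sect. 3 and with a bounded level set, the same conclusion holds whenever $f$ is concave or convex (Theorem 2). For $\gamma\ge\frac12$ this answers the first question left open in [16], on all polyhedra and not only on products of simplices.

The answer to the second question depends on $\psi$. Under the same Armijo rule, with $\gamma<1$ and $\psi$ locally bi-Lipschitz, the iterates converge for analytic $f$, and the sublinear bounds of [16] hold for quadratic $f$ (Theorem 3). For a merely Lipschitz $\psi$ both conclusions can fail, even for a concave quadratic on a product of simplices (Theorem 4). Our results are asymptotic, and we make no claim about the practical efficiency of (4).

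## 2 Properties of search direction

From now on $\psi:\mathbb R\to\mathbb R$ is continuous and strictly increasing, and $q=2\gamma$.

**Lemma 1** *For any $\gamma>0$, $x\in\operatorname{ri}\Lambda$ and $g\in\mathbb R^n$, exactly one $p$ satisfies (4). The vectors $d$, $v$ and $r=g-A^\top p$ have the same sign pattern, and*

$$g^\top d=\sum_j x_j^q\,r_jv_j\ge0,\tag{5}$$

*with equality only if $r=0$. If $\psi$ is the identity, or $A$ is the constraint matrix of a product of unit simplices, then (4) coincides with (3).*

*Proof* The function

$$p\mapsto\sum_jx_j^q\int_{g_j}^{a_j^\top p}\big(\psi(t)-\psi(g_j)\big)\,dt$$

is strictly convex and coercive, because $A$ has rank $m$. Its gradient is $-Ad$, which gives existence and uniqueness. The sign patterns agree since $\psi$ is strictly increasing, and $Ad=0$ gives $g^\top d=r^\top d$. In the last two cases $\psi(A^\top p)=A^\top\psi(p)$, so $Ad=0$ is a linear system in $\psi(p)$. Solving it yields (3). □

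*Remark 1* Let $\psi=\exp$, fix $x$, and suppose that the direction $d(g)$ in (3) satisfies $g^\top d(g)\ge0$ for all $g$. Take $g=u+\epsilon h$ with $u$ in the row space of $A$, and let $\epsilon\downarrow0$. Then $h^\top d(u)\ge0$ for all $h$, so $d(u)=0$ and $\exp(u)$ lies in the row space. Differentiating $\exp(su+tu')$ at $s=t=0$ shows that the row space contains $e$ and is closed under componentwise products. It is therefore spanned by the indicator vectors of a partition, and $\Lambda$ is a product of simplices.

We need estimates that are uniform in $x$. Let $\mathcal N$ be a subspace of $\mathbb R^n$. A *circuit* is a nonzero $z\in\mathcal N$ of minimal support, normalized by $\|z\|_1=1$. There are finitely many circuits. We say that $z$ *conforms* to $d$ if $z_jd_j>0$ whenever $z_j\ne0$. Every $d\in\mathcal N$ is a positive combination of at most $n$ circuits conforming to $d$ [13].

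Given $c\in\mathbb R^n$, call a circuit *neutral* if $c^\top z=0$. For $c\notin\mathcal N^\perp$ and $x>0$, define

$$V(x)=\max_{z\text{ not neutral}}\ \min_{j:\,z_j\ne0}x_j.\tag{6}$$

Let $\epsilon(r)$ be the $\infty$-norm distance from $r$ to $c+\mathcal N^\perp$. A *response map* is a map $\phi(r)=(\phi_1(r_1),\dots,\phi_n(r_n))$ in which each $\phi_j$ is an increasing bijection of $\mathbb R$ with $\phi_j(0)=0$.

Part (a) of the next lemma is a form of Dikin's bound on dual estimates; see [20]. Part (c) is related to the angle estimate of Tseng and Luo [17].

**Lemma 2** *There are positive constants $\kappa$, depending only on $\mathcal N$, and $\epsilon_0,\mu,C_0$, depending on $\mathcal N,c,\phi$, such that the following hold.*

*(a) If $r\in g+\mathcal N^\perp$ has the same sign pattern as some $d\in\mathcal N$, then $\|r\|_\infty\le\kappa\|g\|_\infty$.*

*(b) If $\epsilon(r)\le\epsilon_0$ and $d\in\mathcal N$ conforms to $r$, then $c^\top d\ge0$.*

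*(c) Let $c\notin\mathcal N^\perp$, $\epsilon(r)\le\epsilon_0$, $x>0$ and $d=X^q\phi(r)\in\mathcal N$. Then $c^\top d\ge\mu V(x)^q$, and each $j$ satisfies $|r_j|\le\kappa\epsilon(r)$ or $|d_j|\le C_0V(x)^q$.*

*Proof* Choose $\kappa\ge1$ so that every nonzero entry of a circuit has modulus at least $1/\kappa$. If $r\in g+\mathcal N^\perp$ and the circuit $z$ conforms to $r$, then

$$g^\top z=r^\top z=\sum_j|r_j||z_j|>0.\tag{7}$$

(a) Each $j$ with $r_j\ne0$ lies in the support of a circuit conforming to $d$, and hence to $r$. Now apply (7).

(b) We may assume $c\notin\mathcal N^\perp$. Let $\zeta$ be the least nonzero value of $|c^\top z|$ over all circuits, and put $\epsilon_0=\zeta/(3\kappa)$. Choose $g\in r+\mathcal N^\perp$ with $\|g-c\|_\infty=\epsilon(r)$. By (7), a circuit conforming to $r$ has $c^\top z>-\zeta$. So it is neutral or has $c^\top z\ge\zeta$. Decomposing $d$ proves (b).

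(c) By (a), $\|\phi(r)\|_\infty$ is bounded by a constant $M$. Write $d=\sum_lt_lz^l$ with $t_l>0$ and conforming circuits $z^l$. Let $t$ be the sum of the $t_l$ over the non-neutral $z^l$. Then $c^\top d\ge\zeta t$. By (7), $|r_j|\le\kappa\epsilon(r)$ on the support of each neutral $z^l$. Hence

$$|r_j|>\kappa\epsilon(r)\quad\Longrightarrow\quad|d_j|\le t.\tag{8}$$

Each non-neutral $z^l$ has an index $j$ in its support with $x_j\le V(x)$, so $t_l\le\kappa|d_j|\le\kappa MV(x)^q$. Thus $t\le n\kappa MV(x)^q$, which with (8) proves the second claim.

Finally, let $z$ attain the maximum in (6). Since $|r^\top z|=|g^\top z|\ge\zeta/2$, some $j$ in its support has $|r_j|\ge\zeta/2>\kappa\epsilon(r)$. By (8),

$$t\ge|d_j|\ge V(x)^q\min|\phi_j(\pm\zeta/2)|,$$

which proves the first claim. □

## 3 Stepsize rules

We write $g^k,p^k,r^k,v^k,d^k$ for the quantities of Lemma 1 at $x^k$, with $g^k=\nabla f(x^k)$. A stepsize $\alpha>0$ is *feasible* at iteration $k$ if $x^k+\alpha d^k>0$. As in [16], the Armijo rule fixes $\beta,\sigma\in(0,1)$, starts from a feasible $\alpha_0^k$, and takes the largest $\alpha^k\in\{\alpha_0^k\beta^\ell\}_{\ell\ge0}$ with

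$$f(x^k+\alpha^kd^k)\ge f(x^k)+\sigma\alpha^k(g^k)^\top d^k.\tag{9}$$

**Assumption 1** *The set $\{x\in\Lambda\mid f(x)\ge f(x^0)\}$ is bounded and $\gamma\ge\frac12$. The stepsizes follow the Armijo rule with $\inf_k\alpha_0^k>0$ and, if $\gamma>\frac12$, with $\sup_k\alpha_0^k<\infty$.*

By Lemma 2(a) and $q\ge1$, the ratios $d_j/x_j$ are uniformly bounded on a bounded level set. So the lower bound on $\alpha_0^k$ is compatible with feasibility.

**Lemma 3** *Under Assumption 1, the sequences $\{x^k\},\{p^k\},\{v^k\}$ are bounded and $\{f(x^k)\}$ is nondecreasing. Moreover, $(g^k)^\top(x^{k+1}-x^k)\to0$ and $X^kr^k\to0$.*

*Proof* Monotonicity follows from (5) and (9), and boundedness then follows from Lemma 2(a). Since $f(x^k)$ converges, (9) gives $\alpha^k(g^k)^\top d^k\to0$.

Suppose $(g^k)^\top d^k$ stays away from zero along a subsequence. Along it $\alpha^k\to0$, so the step $\alpha^k/\beta$ is eventually rejected. The mean value theorem then gives $(1-\sigma)(g^k)^\top d^k\le o(1)$, a contradiction. Thus every term in (5) tends to zero. By compactness, $|v_j^k|$ stays away from zero whenever $|r_j^k|$ does. Hence $x_j^kr_j^k\to0$. □

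*Remark 2* For $\gamma<\frac12$ no feasible stepsize rule works in general. Let $\psi$ be the identity, and maximize $x_1-x_3$ on the unit simplex in $\mathbb R^3$ with $x_3^0\le\frac13$. Then $r_3^k\le-\frac12$ for all $k$, so

$$\sum_k\alpha^k\le2\sum_k\frac{x_3^k-x_3^{k+1}}{(x_3^k)^q}\le\frac{2(x_3^0)^{1-q}}{1-q}.$$

Also $|d_2^k|\le1$. If $x_2^0$ exceeds the last bound, the iterates stay away from the only stationary point $(1,0,0)$.

## 4 Convergence of multiplier estimates

This section contains the main result. It does not assume that the stepsizes produce ascent.

**Theorem 1** *Let $\gamma\ge\frac12$, and let $\{x^k\}$ be a bounded sequence generated by (2), (4) with feasible stepsizes. Assume that $\sum_k\alpha^k=\infty$, that $\sup_k\alpha^k<\infty$ if $\gamma>\frac12$, and that $\nabla f(x^k)\to c$. Let $\mathcal P$ be the solution set of $\min\{b^\top p\mid A^\top p\ge c\}$.*

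*(a) The estimates $p^k$ converge to some $\bar p\in\mathcal P$, and every cluster point of $\{x^k\}$ is stationary for (1) with multiplier $\bar p$.*

*(b) If $\gamma=\frac12$, then $\bar p$ is the unique $p\in\mathcal P$ for which $\psi(c)-\psi(A^\top p)$, with its entries sorted in nonincreasing order, is lexicographically smallest.*

*(c) If $\gamma>\frac12$, let $U$ be the set of $j$ such that $a_j^\top p>c_j$ for some $p\in\mathcal P$. Then $\bar p$ is the unique maximizer of*

$$\sum_{j\in U}\int_{c_j+1}^{a_j^\top p}\big(\psi(t)-\psi(c_j)\big)^{-1/(2\gamma-1)}\,dt$$

*over those $p\in\mathcal P$ with $a_j^\top p>c_j$ for all $j\in U$.*

When $\psi$ is the identity, (b) gives the centroid of Cominetti and San Martín [5], and (c) with $\gamma=1$ gives the analytic center. The example in [11] shows that the upper bound on the stepsizes cannot be dropped for $\gamma=1$.

The proof works with a class of sequences that is closed under a reduction of dimension. Let $\mathcal N$ be a subspace, $c$ a vector, $\phi$ a response map and $q\ge1$. Consider bounded sequences $x^k>0$ satisfying

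$$x^{k+1}=x^k+\alpha^kd^k,\qquad d^k=(X^k)^q\phi(r^k)\in\mathcal N,\qquad\epsilon(r^k)\to0,\tag{H}$$

where $\alpha^k>0$, $\sum_k\alpha^k=\infty$, and $\sup_k\alpha^k<\infty$ if $q>1$. By Lemma 2(a), $\{r^k\}$ is bounded, and $r^k\to0$ if $c\in\mathcal N^\perp$.

For other $c$, we first isolate the coordinates that vanish at least as fast as the linear gap. The passage to a homogeneous problem in these coordinates follows an idea of Tsuchiya [18].

**Lemma 4** *Assume (H) with $c\notin\mathcal N^\perp$. Then $\{\alpha^k\}$ is bounded and $c^\top x^k$ has a limit $\upsilon$. For some $\nu>0$ and all large $k$, the gap $\Delta^k=\upsilon-c^\top x^k$ satisfies*

$$0<\Delta^{k+1}\le\Delta^k-\nu\alpha^k(\Delta^k)^q.\tag{10}$$

*The indices split into sets $B$ and $U\ne\emptyset$ such that*

$$x_j^k/\Delta^k\to\infty\ \text{ and }\ r_j^k\to0\quad(j\in B),\qquad x_j^k=O(\Delta^k)\quad(j\in U).\tag{11}$$

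*The subspace $\mathcal L=\{u_U\mid u\in\mathcal N\}$ contains all $x_U^k$ and $d_U^k$, and there is a vector $s$ with*

$$s^\top x_U^k=-\Delta^k,\qquad\operatorname{dist}(r_U^k,\,s+\mathcal L^\perp)\to0.\tag{12}$$

*Proof* Let $V^k=V(x^k)$, and let $M$ bound $\|\phi(r^k)\|_\infty$. Throughout, $k$ is large. By Lemma 2(c), $c^\top x^k$ increases to a limit $\upsilon$, and

$$\Delta^k-\Delta^{k+1}\ge\mu\alpha^k(V^k)^q.\tag{13}$$

The same lemma gives numbers $\delta^k\to0$ such that, for each $j$,

$$|\phi_j(r_j^k)|\le\delta^k\quad\text{or}\quad|d_j^k|\le C_0(V^k)^q.\tag{14}$$

We claim that, for some constant $C_1$,

$$|V^{k+1}-V^k|\le C_1\alpha^k(V^k)^q.\tag{15}$$

For $q=1$ this holds because each coordinate is multiplied by a factor within $M\alpha^k$ of $1$. Let $q>1$. A coordinate of size at most $2V^k$ changes by at most $2^qM\alpha^k(V^k)^q$. By (14) and the boundedness of $\alpha^k$ and $x^k$, a larger coordinate loses at most half its value or at most $C_0\alpha^k(V^k)^q$. So no coordinate crosses the level $V^k$ by more than $C_1\alpha^k(V^k)^q$, and (15) follows from (6).

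By (13) and (15), $V^k$ converges. The limit is zero, because $\sum\alpha^k(V^k)^q<\infty=\sum\alpha^k$. Summing (15) from $k$ onward gives $V^k\le(C_1/\mu)\Delta^k$.

For the reverse bound, let $T=\{j\mid x_j^k>V^k\}$. All circuits supported in $T$ are neutral, so $c$ is orthogonal to all vectors of $\mathcal N$ supported in $T$. Hence some $s(T)\in c+\mathcal N^\perp$ vanishes on $T$. Fix one such vector for each $T$ that occurs. The number $\upsilon(T)=(c-s(T))^\top x^l$ does not depend on $l$, and

$$|c^\top x^k-\upsilon(T)|\le\|s(T)\|_1V^k.$$

There are finitely many $T$, and $V^k\to0$. So $\upsilon(T)=\upsilon$ for large $k$, and $\Delta^k=O(V^k)$. Now (13) gives (10). For $q=1$, (10) forces $\alpha^k<1/\nu$.

Next fix $j$, and put $w^k=x_j^k/\Delta^k$ and $\theta^k=\Delta^{k+1}/\Delta^k$. By (14) and $V^k=O(\Delta^k)$, there is a constant $C_2$ with

$$\left|\frac{x_j^{k+1}}{x_j^k}-1\right|\le\alpha^k(\Delta^k)^{q-1}\max\left\{\delta^k(w^k)^{q-1},\ \frac{C_2}{w^k}\right\}.\tag{16}$$

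By (10), $\alpha^k(\Delta^k)^{q-1}\le(1-\theta^k)/\nu$. Put $K=2C_2/\nu$ and take any $K'\ge K$. For large $k$, depending on $K'$, we have two cases.

- If $K\le w^k\le2K'$, the right side of (16) is at most $(1-\theta^k)/2$. Hence $w^{k+1}/w^k\ge(1+\theta^k)/(2\theta^k)\ge(\theta^k)^{-1/2}$.
- If $w^k>2K'$, the right side is at most $\frac12$, since $\alpha^k(x_j^k)^{q-1}\delta^k\to0$. Hence $w^{k+1}>K'$.

Since $\prod_k\theta^k=0$, either $w^k<K$ for all large $k$, or $w^k\to\infty$. In the latter case (14) gives $r_j^k\to0$. This proves (11).

Let $\tilde s$ be a cluster point of $\{r^k\}$. It lies in $c+\mathcal N^\perp$ and vanishes on $B$, so $\tilde s^\top x^k\to0$. Since $(c-\tilde s)^\top x^k$ is constant, $\tilde s^\top x^k=-\Delta^k$. In particular $U\neq\emptyset$. Any two cluster points differ by a vector of $\mathcal N^\perp$ that vanishes on $B$, and the $U$-part of such a vector lies in $\mathcal L^\perp$. Thus $s=\tilde s_U$ satisfies (12). Finally, any cluster point $\bar x$ of $\{x^k\}$ has $\bar x_U=0$, so $x_U^k=(x^k-\bar x)_U\in\mathcal L$. □

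In the next two proofs, $\phi$ also denotes its restriction to the coordinates in $U$.

**Lemma 5** *Assume (H) with $q=1$. Then $r^k$ converges to some $\bar r\le0$. If $c\notin\mathcal N^\perp$, then $\bar r_U<0$.*

*Proof* We use induction on $\dim\mathcal N$. The case $c\in\mathcal N^\perp$, which includes $\mathcal N=\{0\}$, was settled above. Otherwise apply Lemma 4 and put

$$y^k=\frac{x_U^k}{e^\top x_U^k},\qquad\lambda^k=(y^k)^\top\phi(r_U^k),\qquad\hat\alpha^k=\frac{\alpha^k}{1+\alpha^k\lambda^k}.$$

Here $1+\alpha^k\lambda^k=e^\top x_U^{k+1}/e^\top x_U^k$ is positive and bounded above. So $\hat\alpha^k>0$, $\sum\hat\alpha^k=\infty$, and

$$y^{k+1}=y^k+\hat\alpha^kY^k\big(\phi(r_U^k)-\lambda^ke\big).\tag{17}$$

Our aim is to show that the growth rate $\lambda^k$ has a negative limit.

For $\rho\in\mathbb R$, define

$$\tau(\rho)=\phi^{-1}(\rho e),\qquad c_\rho=s-\tau(\rho),\qquad\phi_\rho(t)=\phi(\tau(\rho)+t)-\rho e.$$

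Then $\phi_\rho$ is a response map, and

$$u_\rho^k:=Y^k\big(\phi(r_U^k)-\rho e\big)=Y^k\phi_\rho\big(r_U^k-\tau(\rho)\big)\in\mathcal L.$$

By (12), for each fixed $\rho$ and all large $k$, Lemma 2 applies to $r_U^k-\tau(\rho)$ with the data $(\mathcal L,c_\rho,\phi_\rho)$.

The function $\rho\mapsto c_\rho^\top y^k$ is continuous and strictly decreasing. Its unique zero $\rho^k$ lies between $\min_j\phi_j(s_j)$ and $\max_j\phi_j(s_j)$. We claim that, for fixed $\rho$ and large $k$,

$$\rho^k\ge\rho\quad\Longrightarrow\quad\rho^{k+1}\ge\rho.\tag{18}$$

If $1+\alpha^k\rho\ge0$, this follows from Lemma 2(b) and the identity

$$(1+\alpha^k\lambda^k)\,y^{k+1}=(1+\alpha^k\rho)\,y^k+\alpha^ku_\rho^k.$$

If $1+\alpha^k\rho<0$, feasibility gives $\phi_j(r_j^k)>-1/\alpha^k>\rho$ for all $j\in U$. Then $y^{k+1}\in\mathcal L$ conforms to $r_U^k-\tau(\rho)>0$, and Lemma 2(b) gives $c_\rho^\top y^{k+1}\ge0$. This proves (18).

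By (18), $\rho^k$ crosses each level downward only finitely often, so it has a limit $\bar\rho$. By (11) and (12),

$$\tau(\rho^k)^\top y^k=s^\top y^k=-\Delta^k/e^\top x_U^k$$

is negative and bounded away from zero. Hence $\bar\rho<0$. Write $\bar c=c_{\bar\rho}$ and $u^k=u_{\bar\rho}^k$, and note that $\bar c^\top y^k\to0$.

We next show that $u^k\to0$. If $\bar c\in\mathcal L^\perp$, this follows from Lemma 2(a). Otherwise let $\hat V^k$ be the value of (6) at $y^k$ for the data $(\mathcal L,\bar c)$. By (17),

$$y^{k+1}-y^k=\hat\alpha^k\big(u^k-(\lambda^k-\bar\rho)y^k\big).$$

Since (6) is Lipschitz continuous, this identity and Lemma 2(c) give, for some constant $C$,

$$|\hat V^{k+1}-\hat V^k|\le C\hat\alpha^k,\qquad\bar c^\top(y^{k+1}-y^k)\ge\hat\alpha^k\big(\mu\hat V^k-o(1)\big).$$

Fix $\delta>0$ and take a large $k$ with $\hat V^k\ge\delta$. Since $\sum\hat\alpha^i=\infty$, there is a first $l>k$ with $\hat V^l<\delta$. Then

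$$\hat V^k\le\delta+C\sum_{i=k}^{l-1}\hat\alpha^i\le\delta+\frac{2C}{\mu\delta}\,\bar c^\top(y^l-y^k)=\delta+o(1).$$

Thus $\hat V^k\to0$, and Lemma 2(c) gives $u^k\to0$. In particular $\lambda^k-\bar\rho=e^\top u^k\to0$.

Finally, put

$$\hat r^k=\phi_{\bar\rho}^{-1}\big(\phi(r_U^k)-\lambda^ke\big)=r_U^k-\tau(\bar\rho)+o(1).$$

By (12) and (17), the sequence $(y^k,\hat r^k,\hat\alpha^k)$ satisfies (H) with the data $(\mathcal L\cap e^\perp,\bar c,\phi_{\bar\rho})$. This subspace has dimension $\dim\mathcal L-1<\dim\mathcal N$. By induction $\hat r^k\to\hat r\le0$. Hence $r_U^k\to\hat r+\tau(\bar\rho)<0$, while $r_B^k\to0$. □

**Lemma 6** *Assume (H) with $q>1$ and $c\notin\mathcal N^\perp$, and let $\omega=1/(q-1)$. Then $r_U^k$ converges to some $\bar r_U<0$, and $\big(-\phi(\bar r_U)\big)^{-\omega}\in\mathcal L$.*

*Proof* Put

$$t^k=1+\sum_{l<k}\alpha^l,\qquad h^k=\omega\alpha^k/t^k,\qquad\xi^k=(t^k/\omega)^\omega x_U^k\in\mathcal L.$$

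Then $h^k\to0$ and $\sum h^k=\infty$. By (10) and convexity, $(\Delta^{k+1})^{1-q}\ge(\Delta^k)^{1-q}+(q-1)\nu\alpha^k$. So $\{\xi^k\}$ is bounded by (11). For $j\in U$ we have $x_j^k\to0$, and hence $(x_j^{k+1})^{1-q}-(x_j^k)^{1-q}=O(\alpha^k)$. Thus $(x_j^k)^{1-q}=O(t^k)$, and $\{\xi^k\}$ lies in a compact subset of the open positive orthant.

Define the strictly increasing negative functions $\chi_j(t)=\phi_j^{-1}(-t^{1-q})$ for $t>0$. Since $\xi_j^{k+1}=\xi_j^k(1+\alpha^k/t^k)^\omega\big(1+h^k(\xi_j^k)^{q-1}\phi_j(r_j^k)\big)$, we have

$$\xi_j^{k+1}-\xi_j^k=h^k(\xi_j^k)^q\Big(\phi_j(r_j^k)-\phi_j\big(\chi_j(\xi_j^k)\big)\Big)+O\big((h^k)^2\big).$$

Consider the strictly concave function

$$F(\xi)=s^\top\xi-\sum_{j\in U}\int_1^{\xi_j}\chi_j(t)\,dt,\qquad\nabla F(\xi)=s-\chi(\xi).$$

The increment $\xi^{k+1}-\xi^k$ lies in $\mathcal L$ and is $O(h^k)$. By (12), we may therefore replace $s$ by $r_U^k$ in the first-order expansion of $F$, at a cost of $o(h^k)$. This gives

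$$F(\xi^{k+1})-F(\xi^k)=h^k\big(W^k+o(1)\big),\tag{19}$$

where

$$W^k=\sum_{j\in U}(\xi_j^k)^q\big(r_j^k-\chi_j(\xi_j^k)\big)\Big(\phi_j(r_j^k)-\phi_j\big(\chi_j(\xi_j^k)\big)\Big)\ge0.$$

Since $F(\xi^k)$ is bounded, $\liminf W^k=0$. Along any subsequence with $W^k\to0$ we have $r_U^k-\chi(\xi^k)\to0$. So every cluster point $\bar\xi$ of such a subsequence satisfies $\nabla F(\bar\xi)\in\mathcal L^\perp$. It is therefore the unique maximizer of $F$ over the positive vectors of $\mathcal L$.

Consequently, for each $\delta>0$, $W^k$ is bounded away from zero over the large $k$ with $F(\xi^k)\le F(\bar\xi)-\delta$. By (19), $F$ increases at those steps. The increments of $F(\xi^k)$ tend to zero, and $\limsup F(\xi^k)=F(\bar\xi)$. Hence $F(\xi^k)\to F(\bar\xi)$ and $\xi^k\to\bar\xi$.

Let $r'$ be a cluster point of $\{r_U^k\}$, and let $\bar\Xi=\operatorname{Diag}(\bar\xi)$. Both $r=r'$ and $r=\chi(\bar\xi)$ satisfy

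$$r\in s+\mathcal L^\perp,\qquad\bar\Xi^q\phi(r)\in\mathcal L.$$

For $r'$ the second relation follows from $d_U^k\in\mathcal L$, and for $\chi(\bar\xi)$ it reads $-\bar\xi\in\mathcal L$. Taking the inner product of the two differences and using strict monotonicity gives $r'=\chi(\bar\xi)<0$. Finally, $\big(-\phi(\chi(\bar\xi))\big)^{-\omega}=\bar\xi\in\mathcal L$. □

*Proof of Theorem 1* (a) Let $\mathcal N$ be the null space of $A$. By Lemma 2(a), the method evaluates $\psi$ only on a compact interval. For the proof of (a) we alter $\psi$ outside this interval so that it becomes a bijection. Then $\phi_j(t)=\psi(c_j)-\psi(c_j-t)$ defines a response map.

Since $v^k=\psi(g^k)-\psi(g^k-r^k)$ and $g^k\to c$, the vector $\tilde r^k=\phi^{-1}(v^k)$ satisfies $\tilde r^k-r^k\to0$. Thus (H) holds with $\tilde r^k$ in place of $r^k$. By Lemmas 4–6, $r^k$ converges to some $\bar r\le0$, and $x_j^k\to0$ whenever $\bar r_j<0$. Since $A$ has rank $m$, $p^k$ converges to a point $\bar p$ with $\bar r=c-A^\top\bar p$. Every cluster point $\bar x$ satisfies $\nabla f(\bar x)=c$ and $\bar r^\top\bar x=0$. So $\bar x$ is stationary, and $\bar p\in\mathcal P$ by linear programming duality.

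For (b) and (c), take any $p\in\mathcal P$ and let $r=c-A^\top p\le0$. Then

$$r^\top x^k=c^\top x^k-c^\top\bar x\qquad\forall k.\tag{20}$$

If $c\in\mathcal N^\perp$, this forces $r=0$, so $\mathcal P=\{\bar p\}$ and there is nothing to prove. Assume $c\notin\mathcal N^\perp$, and let $\bar v=\psi(c)-\psi(A^\top\bar p)=\lim v^k$.

(b) The stepsizes are bounded and nonsummable, and $x_j^{k+1}=x_j^k(1+\alpha^kv_j^k)$. Hence $x_j^k/x_i^k\to0$ whenever $\bar v_j<\bar v_i$. Let $p\neq\bar p$, put $v=\psi(c)-\psi(A^\top p)$, and let $\rho=\max\{\bar v_j\mid r_j\ne\bar r_j\}$. By (20), $(r-\bar r)^\top x^k=0$ for all $k$. So $r_j-\bar r_j$ cannot be negative at all the indices attaining this maximum.

Thus $v_j>\bar v_j=\rho$ for some $j$, while $v_i=\bar v_i$ whenever $\bar v_i>\rho$. It follows that the sorted $v$ is lexicographically larger than the sorted $\bar v$.

(c) By (11), (20) and $r\le0$, we have $r_B=0$. Since $\bar r_U<0$, the set $U$ of Lemma 4 is the one in the theorem. Moreover, $(r-\bar r)_U\in\mathcal L^\perp$. The function in (c) is strictly concave in $(A^\top p)_U$. Its gradient in these variables at $\bar p$ is $(-\bar v_U)^{-\omega}$, which lies in $\mathcal L$ by Lemma 6. Hence $\bar p$ is the unique maximizer. □

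## 5 Global convergence

For concave or convex $f$, convergence of the gradients need not be assumed. The proof uses the constancy of the gradient on solution sets [10], as do [6,16], but applies it on one face at a time.

**Theorem 2** *Let $\{x^k\}$ be generated by (2), (4) under Assumption 1. Suppose that $f$ is concave or convex, or that $\{x^k\}$ converges. Then $\nabla f(x^k)$ converges to some $c$, and conclusions (a)–(c) of Theorem 1 hold. In particular, if $f$ is concave, every cluster point of $\{x^k\}$ solves (1).*

*Proof* Let $f$ be concave or convex. For any $x,x'$,

$$f(x')=f(x)\ \text{ and }\ \nabla f(x)^\top(x'-x)=0\quad\Longrightarrow\quad\nabla f(x')=\nabla f(x).\tag{21}$$

Indeed, $x'$ is then a global extremum of $y\mapsto f(y)-\nabla f(x)^\top y$.

By Lemma 3, every cluster point $(x,x')$ of $\{(x^k,x^{k+1})\}$ satisfies the hypothesis of (21). Hence $g^{k+1}-g^k\to0$.

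Now let $x,x'$ be cluster points of $\{x^k\}$ with the same support. By Lemma 3, $f(x)=f(x')$, and $\nabla f(x)-A^\top p$ vanishes on this support for some $p$. So (21) applies again. Thus $\{g^k\}$ has at most $2^n$ cluster points. A bounded sequence with vanishing increments and finitely many cluster points converges, so $g^k\to c$. This is also clear if $\{x^k\}$ converges.

If $\sum\alpha^k=\infty$, Theorem 1 applies. Otherwise the positive ratios $x_j^{k+1}/x_j^k=1+O(\alpha^k)$ have a positive product, so $x^k$ converges to a point of $\operatorname{ri}\Lambda$. Then $r^k\to0$ by Lemma 3. Hence $c$ lies in the row space of $A$, the set $\mathcal P$ is a singleton, and the conclusions hold again. □

## 6 Iterate convergence when $f$ is analytic or quadratic

So far $\psi$ has been arbitrary. Convergence of the iterates themselves needs more. Call $\psi$ *locally bi-Lipschitz* if, on each compact interval, its difference quotients lie between two positive constants. The exponential is an example. The proof of the next result uses a standard Łojasiewicz argument and the error bound argument of [16, Theorem 2].

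**Theorem 3** *Let $\{x^k\}$ be generated by (2), (4) under Assumption 1, with $\gamma<1$ and $\psi$ locally bi-Lipschitz.*

*(a) If $f$ is real analytic, then $x^k$ converges to a stationary point $\bar x$, and $p^k$ converges to the multiplier described in Theorem 1.*

*(b) If $f$ is quadratic, then $f(\bar x)-f(x^k)=O(k^{-1/\gamma})$ and $\|x^k-\bar x\|=O\big(k^{-(1-\gamma)/(2\gamma)}\big)$.*

*Proof* Let $\upsilon=\lim f(x^k)$, $\Delta^k=\upsilon-f(x^k)$ and $\eta^k=\|(X^k)^\gamma r^k\|$. We may assume $\Delta^k>0$ for all $k$, since otherwise the iterates are eventually constant. Below, $C$ denotes varying positive constants. By (5) and the assumption on $\psi$, we have $(\eta^k)^2\le C(g^k)^\top d^k$ and $\|d^k\|\le C\eta^k$. So (9) gives

$$\eta^k\|x^{k+1}-x^k\|\le C\alpha^k(\eta^k)^2,\qquad\alpha^k(\eta^k)^2\le C(\Delta^k-\Delta^{k+1}).\tag{22}$$

Suppose that, for some $\theta\in(0,1)$ and all large $k$,

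$$(\Delta^k)^\theta\le C\eta^k.\tag{23}$$

Then (22) gives $\|x^{k+1}-x^k\|\le C\big((\Delta^k)^{1-\theta}-(\Delta^{k+1})^{1-\theta}\big)$. Hence $x^k$ converges to some $\bar x$, with $\|x^k-\bar x\|\le C(\Delta^k)^{1-\theta}$, and Theorem 2 applies.

(a) We use the following result [3, Theorem 3.1]. Let $G$ be subanalytic, with closed domain, and continuous on its domain. Then near each point $\bar u$ of the domain there are $\theta\in(0,1)$ and $C$ such that $|G(u)-G(\bar u)|^\theta\le C\|w\|$ for all limiting subgradients $w$ of $G$ at $u$. (At a noncritical $\bar u$ this is immediate.)

Take an integer $N\ge1/(1-\gamma)$. Put $G(u)=-f(u^N)$ if $u\ge0$ and $Au^N=b$, and $G(u)=\infty$ otherwise. At $u^k=(x^k)^{1/N}$, the vector $-N(X^k)^{1-1/N}r^k$ is a subgradient, of norm at most $C\eta^k$. The cluster set of $\{u^k\}$ is compact, and $G=-\upsilon$ on it. A finite covering of this set gives (23).

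(b) We prove (23) with $\theta=(1+\gamma)/2$. Let $J=\{j\mid x_j^k\le|r_j^k|\}$ and

$$\rho^k=\max_j\min\{x_j^k,|r_j^k|\}\le(\eta^k)^{1/(1+\gamma)}.$$

By Lemma 3, $\rho^k\to0$. If $J$ occurs for infinitely many $k$, the polyhedron

$$\Sigma_J=\{(y,\pi)\mid y\in\Lambda,\ y_J=0,\ (\nabla f(y)-A^\top\pi)_{J^c}=0\}$$

contains a cluster point of $\{(x^k,p^k)\}$. The identity $f(y')-f(y)=\frac12(\nabla f(y)+\nabla f(y'))^\top(y'-y)$ shows that $f$ is constant on $\Sigma_J$, so $f=\upsilon$ there. Hoffman's error bound [8] gives $(y,\pi)\in\Sigma_J$ within distance $C\rho^k$ of $(x^k,p^k)$. Therefore

$$\Delta^k\le(r^k)^\top(y-x^k)+C(\rho^k)^2\le\sum_{j\in J}x_j^k|r_j^k|+C(\rho^k)^2\le C(\eta^k)^{2/(1+\gamma)}.$$

The last step uses $x_j|r_j|\le(x_j^\gamma|r_j|)^{2/(1+\gamma)}$ for $j\in J$.

A rejected trial step $\alpha$ satisfies $(1-\sigma)(g^k)^\top d^k\le C\alpha\|d^k\|^2$, so $\inf_k\alpha^k>0$. Now (22) and (23) give $\Delta^{k+1}\le\Delta^k-(\Delta^k)^{1+\gamma}/C$. Hence $\Delta^k=O(k^{-1/\gamma})$, and both bounds follow. □

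The condition on $\psi$ cannot be weakened to Lipschitz continuity. The following example lies on a product of simplices, so it concerns the original direction (3).

**Theorem 4** *For any $\gamma>0$ and $\sigma\in(0,1)$, there exist a Lipschitz continuous strictly increasing $\psi$, a concave quadratic $f$ on a product $\Lambda$ of three unit simplices in $\mathbb R^2$, and a starting point with the following properties. The Armijo rule with $\alpha_0^k=1$ accepts the unit step at every iteration. The cluster points of $\{x^k\}$ fill a segment of positive length, and $\max_\Lambda f-f(x^k)\sim\frac12k^{-2/3}$.*

*Proof* Write the variables as $(z_i,z_i')$ with $z_i+z_i'=1$, $i=1,2,3$, and let

$$f=-\tfrac12(z_1-z_2)^2-\tfrac12\big(z_3-\tfrac12\big)^2+2(z_3+z_3').$$

Let $w(z)=z^q(1-z)^q/\big(z^q+(1-z)^q\big)$. If $\psi(0)=0$, the unit step changes $z_1,z_2,z_3$ by

$$w(z_1)\,\psi(z_2-z_1),\qquad w(z_2)\,\psi(z_1-z_2),\qquad w(z_3)\big(\psi(\tfrac52-z_3)-\psi(2)\big).\tag{24}$$

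Take $\epsilon>0$ small and an integer $t_0$ large, and put $a(t)=\epsilon^2\sin\log t$. We construct $\psi$ so that, with $t=t_0+k$, the iterates are

$$z_1=\frac12+a(t)+\frac{(-1)^t\epsilon}{2t},\qquad z_2=\frac12+a(t)-\frac{(-1)^t\epsilon}{2t},\qquad z_3=\frac12+t^{-1/3}.\tag{25}$$

Set $\psi(0)=0$. For real $t\ge t_0$ and $\varsigma=\pm1$, define

$$\psi\Big(\frac{\varsigma\epsilon}{t}\Big)=\frac{a(t+1)-a(t)+\frac{\varsigma\epsilon}{2}\big(\frac1t+\frac1{t+1}\big)}{w\big(\frac12+a(t)-\frac{\varsigma\epsilon}{2t}\big)}.$$

The numerator equals $\varsigma\epsilon t^{-1}\big(1+O(\epsilon+1/t)\big)$, and its derivative equals $-\varsigma\epsilon t^{-2}\big(1+O(\epsilon+1/t)\big)$. The denominator equals $w(\frac12)+O(\epsilon)$, and its derivative is $O(\epsilon/t)$. Hence $\psi$ is continuous at $0$, and elsewhere on $[-\epsilon/t_0,\epsilon/t_0]$ it has derivative $\big(1+O(\epsilon+1/t_0)\big)/w(\frac12)$. So it is strictly increasing and Lipschitz on this interval.

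For $0\le u\le t_0^{-1/3}$, define

$$\psi(2-u)=1+\frac{u\big((1+u^3)^{-1/3}-1\big)}{w(\frac12+u)}.$$

The right side is analytic in $u$ and equals $1-u^4/\big(3w(\frac12)\big)+O(u^5)$. For large $t_0$, this piece of $\psi$ is strictly increasing and Lipschitz, and it lies above the first piece. Complete $\psi$ by linear pieces of positive slope. By construction, (24) maps the point (25) at $t$ to the point (25) at $t+1$, so the unit step is feasible.

It remains to check (9). The step changes $z_1-z_2$ and $z_3$ by $O(1/t)$, so

$$f(x^{k+1})-f(x^k)=(g^k)^\top d^k-O(t^{-2}).$$

By (5), each simplex contributes a nonnegative amount to $(g^k)^\top d^k$. The third contributes $t^{-1/3}\big(t^{-1/3}-(t+1)^{-1/3}\big)\ge t^{-5/3}/4$. Hence (9) holds at every iteration once $t_0$ is large.

By (25), the cluster points form the segment given by $z_1=z_2\in[\frac12-\epsilon^2,\frac12+\epsilon^2]$ and $z_3=\frac12$. The objective gap is $\frac12t^{-2/3}+\frac12\epsilon^2t^{-2}$. □

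For $\gamma<1$, this example violates both the objective bound and the iterate convergence that [16, Theorem 2] establishes for the untransformed method. For $\gamma\ge\frac12$, its multiplier estimates nevertheless converge, by Theorem 2.
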